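# Exact Aggregation of Inequality Constraints in Nonconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aggregate function used in homotopy methods replaces $m$ inequality constraints by one. However, it changes the feasible set, and its second derivatives blow up as the error tends to zero. This paper determines how many constraints are needed to keep the feasible set and the K-K-T points of every objective exactly. Let the feasible set be compact, of dimension $d\ge2$, and defined by polynomial constraints with linearly independent active gradients. Then $d$ explicit smooth constraints always suffice, and they satisfy the Mangasarian–Fromovitz condition. If the new constraints must be polynomial or real analytic, the worst-case number is exactly $d(d+1)/2$ for all large $m$. If their multipliers must also stay bounded, it is within one of the length of an optimal superimposed code, hence of order $\log m$ for fixed $d$. If they must satisfy the Mangasarian–Fromovitz condition, it is $m$.

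## 1. Introduction

Write $[m]=\{1,\dots,m\}$, and let $\|\cdot\|$ be the Euclidean norm. We study the nonconvex program

$$
\min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ i\in[m],\qquad h_j(x)=0,\ j\in[l], \tag{1}
$$

where $x\in R^n$ and all functions are of class $C^3$. Its feasible set is $\Omega$, its strictly feasible set is $\Omega^0$, and $I(x)=\{i: g_i(x)=0\}$ is the active set at $x\in\Omega$. Put $d=n-l$.

The combined homotopy method of Feng, Lin, and Yu [1] reaches a K-K-T point by tracing a system with one multiplier for each constraint. In 2001, Yu, Feng, and Zhang [2] reduced the size of this system by means of the aggregate function

$$
g(x,\mu)=\mu\ln\sum_{i=1}^m \exp\bigl(g_i(x)/\mu\bigr) \tag{2}
$$

of [3, 4]. A flattened version that discards distant constraints followed in 2014 [5]. In 2020, Zhu and Liou [6] combined (2) with constraint shifting for problems of the form (1). The reduction has a price. Function (2) exceeds $\max_i g_i$ by up to $\mu\ln m$, and its second derivatives at a corner of $\Omega$ are of order $1/\mu$. This raises the question of how far the number of constraints can be reduced with no error at all.

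For the feasible set alone, much is known. Bröcker and Scheiderer [7, 8] proved that every basic closed semialgebraic subset of $R^n$ can be described by $n(n+1)/2$ polynomial inequalities. In 2003, Grötschel and Henk [9] began the constructive study of polytopes, for which $n$ polynomials were eventually shown to suffice [10, 11]. For a compact set with at most $r$ simultaneously active constraints, Averkov [12] obtained $r+1$ polynomials, and $r$ if only finitely many points have $r$ active constraints. These results place no requirement on the gradients. A minimizer may therefore fail to be a K-K-T point of the new description, which a method that solves the K-K-T system cannot afford.

We call a new system of inequalities, in the same variables, an *exact* aggregation if it has the same feasible set and the same K-K-T points for every objective. It is *stable* if its multipliers can also be kept uniformly bounded. It is *regular* if it is exact and satisfies the Mangasarian–Fromovitz condition.

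Consider problems with polynomial constraints, a compact feasible set, linearly independent active gradients, and $m\ge d\ge2$. Theorem 5 gives the following worst-case numbers of inequalities.

| New constraints | Exact | Stable | Regular |
|---|---|---|---|
| $C^\infty$ | $d$ | $d$ | $d$ |
| Polynomial, or analytic on $R^n$ | $d(d+1)/2$ for $m\ge m_0(d)$ | $t(m,d)$ or $t(m,d)+1$ | $m$ |

Here $t(m,d)$ is the length of an optimal superimposed code, which is of order $\log m$ for fixed $d$. Lower bounds of the same form, with $\lfloor d/2\rfloor$ in place of $d$, hold for linear constraints when $d\ge4$. For three-dimensional polytopes in general position, four polynomials always give a regular aggregation, and this statement is equivalent to the four color theorem.

Several devices have precedents. Cutting off unwanted components with a high power of a polynomial, and absorbing this step into a constraint that vanishes only at vertices, follows [10, 12]. Averkov and Bey [13] described polygons by logarithmically many products of their edge constraints. The partial sums in (4) resemble systematic sampling, and the labels in (5) are those of a classical renaming algorithm in distributed computing [14].

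Section 2 contains the assumptions, definitions, and auxiliary lemmas. Section 3 proves the upper and lower bounds. Section 4 gives the resulting homotopy equation.

## 2. Preliminaries

We refer to three conditions.

**(A1)** $\Omega$ is compact and $\Omega^0\neq\emptyset$.

**(A2)** If $x\in\Omega$, $y\ge0$, and $\sum_{i\in I(x)}y_i\nabla g_i(x)+\sum_j z_j\nabla h_j(x)=0$, then $y=0$ and $z=0$.

**(A3)** At each $x\in\Omega$, the vectors $\nabla g_i(x)$, $i\in I(x)$, and $\nabla h_j(x)$, $j\in[l]$, are linearly independent.

Condition (A2) is the Mangasarian–Fromovitz condition, and it follows from (A3). Write $s_i=-g_i$ and $r=\max_{x\in\Omega}|I(x)|$, with $r=1$ if no constraint is ever active. Under (A3) with $d\ge1$, we have $r\le d$. For $x\in\Omega$, let

$$
K_g(x)=\Bigl\{\sum_{i\in I(x)}y_i\nabla g_i(x)+\sum_{j=1}^l z_j\nabla h_j(x):\ y\ge0,\ z\in R^l\Bigr\}. \tag{3}
$$

Then $x$ is a K-K-T point if and only if $-\nabla f(x)\in K_g(x)$.

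**Definition 1.** An *aggregation of size* $k\ge1$ is a $C^1$ map $G:R^n\to R^k$ such that $\Omega=\{x:G(x)\le0,\ h(x)=0\}$. Define $K_G$ as in (3). The aggregation is

- *exact* if $K_G(x)=K_g(x)$ for all $x\in\Omega$;
- *stable* if it is exact and there is a constant $C$ such that, for all $x\in\Omega$, every $v\in K_G(x)$ has a representation with $\|y\|\le C\|v\|$;
- *regular* if it is exact and $(G,h)$ satisfies (A2).

Since every vector is the gradient of a linear function, exactness means that the two descriptions have the same K-K-T points for every objective.

**Lemma 1.** *Assume (A1).*

*(i) There is $\delta>0$ such that, at each $x\in\Omega$, at most $r$ indices satisfy $g_i(x)\ge-2\delta$.*

*(ii) Under (A2), there is $C$ such that every representation (3) of every $v\in K_g(x)$, $x\in\Omega$, has $\|y\|\le C\|v\|$. In particular, regular aggregations are stable.*

*Proof.* (i) If $r<m$, the $(r+1)$-th largest of the $g_i$ is continuous and negative on the compact set $\Omega$. If $r=m$, there is nothing to prove.

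(ii) Otherwise there are points $x^\nu\in\Omega$ and representations with $\|(y^\nu,z^\nu)\|=1$ and $v^\nu\to0$. A convergent subsequence contradicts (A2). For the last assertion, apply this to $(G,h)$. □

**Lemma 2.** *Let $P$ be a polynomial that is nonnegative on $R^m_+$, and put $F(x)=-P(s(x))$. Then $F\le0$ on $\Omega$, and $\nabla F(x)\in K_g(x)$ whenever $x\in\Omega$ and $F(x)=0$.*

*Proof.* The first assertion is clear. If $F(x)=0$, then $s(x)$ minimizes $P$ on $R^m_+$. Hence $\partial_iP(s(x))\ge0$, with equality for $i\notin I(x)$. Now use $\nabla F=\sum_i\partial_iP\,\nabla g_i$. □

**Lemma 3.** *Assume (A1), and let $U\supset\Omega$ be open. There is a polynomial $p\ge0$ with $p\le1/2$ on $\Omega$ such that, for every polynomial $F$ and all large $N$, we have $p^N>1+|F|$ outside $U$.*

*Proof.* Choose $a>0$ with $\|x\|\le a/2$ on $\Omega$. By the Weierstrass theorem, some polynomial $p_0$ satisfies $|p_0|\le1/2$ on $\Omega$ and $p_0\ge2$ on $\{\|x\|\le2a\}\setminus U$. Put $p=p_0^2+\|x\|^2/a^2$. Outside $U$ we have $p\ge\max\{4,\|x\|^2/a^2\}$, which gives the claim. □

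We also use three known results. The first is a consequence of Sard's theorem, and it shows that (A3) can be obtained by constraint shifting.

**Lemma 4** (see [15]). *If $g$ and $h$ are $C^\infty$ and $0$ is a regular value of $h$, then $(g+\xi,h)$ satisfies (A3) for almost all $\xi\in R^m$.*

**Lemma 5** (Ramsey's theorem, see [16]). *Fix positive integers $\rho$ and $c$. For all sufficiently large $m$, every coloring of the subsets of $[m]$ of size at most $\rho$ with $c$ colors admits a set $A$ of size $\rho$ in which subsets of equal size have equal color.*

Sets $S_1,\dots,S_k\subset[m]$ are called *$\rho$-selective* if, whenever $a\in A\subset[m]$ and $|A|\le\rho$, some $j$ satisfies $S_j\cap A=\{a\}$. Let $t(m,\rho)$ be the least possible $k$. These families are the superimposed codes of Kautz and Singleton [17].

**Lemma 6** (see [18, 19]). *There are absolute constants $c_1,c_2>0$ such that, for $2\le\rho\le m$,*

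$$
c_1\min\Bigl\{m,\frac{\rho^2\log m}{\log\rho}\Bigr\}\le t(m,\rho)\le c_2\,\rho^2\log m .
$$

## 3. Main Results

We begin with smooth aggregation. Take $\delta$ from Lemma 1, put $\lambda=1-1/(2r)$, and fix nonnegative $C^\infty$ functions on $R$ as follows:

- $\omega\le1$, with $\omega=0$ on $(-\infty,-2\delta]$ and $\omega=1$ on $[-\delta,\infty)$;
- $\kappa$ is nondecreasing, with $\kappa=0$ on $(-\infty,-\delta]$ and $\kappa(\tau)=\tau+\delta$ for $\tau\ge-\delta/2$;
- $\psi=0$ on $(-\infty,r]$ and $\psi\ge2\delta$ on $[r+1/2,\infty)$;
- for $j\in[r]$, $\beta_j\le1$, $\beta_j=1$ on $[(j-1)\lambda,j\lambda]$, and the support of $\beta_j$ has diameter less than $1$.

Define

$$
W_i=\sum_{a<i}\omega(g_a),\qquad
G_j=-\delta+\psi(W_{m+1})+\sum_{i=1}^m\beta_j(W_i)\,\kappa(g_i),\quad j\in[r]. \tag{4}
$$

The number $W_i$ is a smoothed count of the nearly active constraints that precede $g_i$. It decides which of the $r$ new constraints represent $g_i$.

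**Theorem 1.** *Under (A1), formula (4) is an exact aggregation of size $r$, as smooth as $g$. Under (A2) it is regular. Under (A3), no exact aggregation has size less than $r$.*

*Proof.* For each $j$, at most one term of the sum in (4) is nonzero at any point. Indeed, if $i<i'$ and $\kappa(g_i)>0$, then $\omega(g_i)=1$, so $W_{i'}\ge W_i+1$. The support of $\beta_j$ cannot contain both numbers.

Suppose $g_a(x)>0$ for some $a$. If $W_{m+1}\ge r+1/2$, then every $G_j(x)\ge\delta$. Otherwise $0\le W_a\le r-1/2=r\lambda$, so $\beta_j(W_a)=1$ for some $j$, and $G_j(x)\ge g_a(x)>0$.

Now let $x\in\Omega$. Then $W_{m+1}\le r$ and $\kappa(g_i)\le\delta$ for all $i$, so $G(x)\le0$. Thus $G$ is an aggregation.

Moreover, $G_j(x)=0$ if and only if some $a\in I(x)$ has $\beta_j(W_a)=1$. In that case $\beta_j(W_a)$ attains its maximum at $x$, while $\psi(W_{m+1})$ and the other terms of the sum attain their minimum $0$. All these functions have zero gradient at $x$, so $\nabla G_j(x)=\nabla g_a(x)$. Conversely, every $a\in I(x)$ has $W_a\le r-1$, and therefore arises in this way from some $j$.

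The two systems thus have the same set of active gradients at every feasible point. This proves exactness and the inheritance of (A2).

Under (A3), at a point with $r$ active constraints the cone $K_g(x)$ spans a space of dimension $r+l$. An exact aggregation must therefore have at least $r$ components. □

The proof also shows that $\max_jG_j=\max_ig_i$ near every feasible point with an active constraint. With fewer than $r$ functions, even an approximate identity of this kind forces the blow-up seen in (2).

**Proposition 1.** *Let $l=0$, assume (A3), and let $V$ be a ball centered at a feasible point $\bar x$ with $|I(\bar x)|=r\ge2$. There is $c>0$ such that the following holds for all small $\varepsilon>0$. If $k<r$ and $C^2$ functions $G_1,\dots,G_k$ satisfy $|\max_jG_j-\max_ig_i|\le\varepsilon$ on $V$, then $\sup_V\|\nabla^2G_j\|\ge c/\varepsilon$ for some $j$.*

*Proof.* For $a\in I(\bar x)$, choose $v_a$ such that $\nabla g_i(\bar x)^Tv_a$ is $1$ for $i=a$ and $-1$ for the other active $i$. Put $x_a=\bar x+4\varepsilon v_a$.

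Then $\max_ig_i\ge4\varepsilon-O(\varepsilon^2)$ at each $x_a$, while $\max_ig_i\le O(\varepsilon^2)$ at the midpoint of any two of these points. Since $k<r$, some $G_j$ is at least $3\varepsilon-O(\varepsilon^2)$ at two of them. It is at most $\varepsilon+O(\varepsilon^2)$ at their midpoint. This is a second difference of at least $4\varepsilon-O(\varepsilon^2)$ over a step of length $O(\varepsilon)$. □

Next we turn to polynomials. For $I\subset[m]$, let $I\langle j\rangle$ be its $j$-th smallest element. Define

$$
P_{q,j}(s)=\sum_{|I|=q}s_{I\langle j\rangle}\prod_{i\notin I}s_i^2,\qquad 1\le j\le q\le d. \tag{5}
$$

**Theorem 2.** *Let $g$ and $h$ be polynomial, let $m\ge d\ge1$, and assume (A1) and (A3). There is an exact polynomial aggregation of size $d(d+1)/2$.*

*Proof.* Call a feasible point with $d$ active constraints a vertex. By (A1) and (A3), there are finitely many. Put $Q(x)=\prod_v\|x-v\|^2$, the product being over all vertices, with $Q=1$ if there are none.

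*Step 1: a neighborhood of $\Omega$.* We claim that there is an open set $U\supset\Omega$ in which every solution of

$$
h=0,\qquad P_{d,1}(s)+Q\ge0,\qquad P_{q,j}(s)\ge0\quad\text{for }(q,j)\ne(d,1) \tag{6}
$$

belongs to $\Omega$. Otherwise there are solutions $x^\nu\to\bar x\in\Omega$ and an index $a$ with $s_a(x^\nu)<0$ for all $\nu$.

Pass to a subsequence on which every ratio $\theta_i=|s_i(x^\nu)/s_a(x^\nu)|$ converges in $[0,\infty]$. Let $I$ be the set of indices with a finite limit. Since $s_a(x^\nu)\to0$, we have $a\in I\subset I(\bar x)$. Put $q=|I|\le d$, and define $j$ by $a=I\langle j\rangle$.

The term of $P_{q,j}$ indexed by $I$ is negative for large $\nu$. For any other set $J$ of size $q$, the absolute ratio of its term to this one is

$$
\theta_{J\langle j\rangle}\,\frac{\prod_{i\in I\setminus J}\theta_i^2}{\prod_{i\in J\setminus I}\theta_i^2},
$$

because $|I\setminus J|=|J\setminus I|$. The product in the numerator is bounded. The denominator has at least one factor, and each of its factors tends to infinity. Finally, $\theta_{J\langle j\rangle}$ either is bounded or appears squared in the denominator. The ratio therefore tends to zero, and

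$$
P_{q,j}(s)=(1+o(1))\,s_a\prod_{i\notin I}s_i^2<0 \tag{7}
$$

along the sequence. This contradicts (6) unless $(q,j)=(d,1)$.

In the remaining case, $I=I(\bar x)$ and $\bar x$ is a vertex. By (A3), the functions $s_i$, $i\in I$, together with $h$ form local coordinates. Hence $\|x^\nu-\bar x\|=O(|s_a|)$ and $Q(x^\nu)=O(s_a^2)$. The product in (7) has a positive limit, so $P_{d,1}+Q<0$ for large $\nu$. The claim follows.

*Step 2: the whole space.* Take $p$ from Lemma 3 for this $U$, and define

$$
G_{d,1}=-P_{d,1}(s)-Q\,(1-p^N),\qquad G_{q,j}=-P_{q,j}(s)\quad\text{for }(q,j)\ne(d,1).
$$

All these functions are nonpositive on $\Omega$. Outside $U$, the polynomial $Q$ is bounded below by a positive constant, so $G_{d,1}>0$ there when $N$ is large. Inside $U$, the conditions $G\le0$ and $h=0$ imply (6), since $1-p^N\le1$. Thus $G$ is an aggregation.

*Step 3: the cones.* On $\Omega$, the function $G_{d,1}$ can vanish only at a vertex, where $Q$ vanishes to second order. Lemma 2 therefore gives $K_G(x)\subset K_g(x)$ for all $x\in\Omega$.

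Conversely, let $A=I(x)$ have size $q\ge1$. Every term of $P_{q,j}$ with $I\ne A$ contains a factor $s_i^2$ with $i\in A$. Hence

$$
G_{q,j}(x)=0,\qquad \nabla G_{q,j}(x)=\Bigl(\prod_{i\notin A}s_i(x)^2\Bigr)\nabla g_{A\langle j\rangle}(x),\quad j\in[q].
$$

This gives $K_g(x)\subset K_G(x)$. □

The factor in the last formula tends to zero near a face of lower dimension, so the multipliers need not be bounded. Selective families remove this defect.

**Theorem 3.** *Let $g$ be polynomial, and assume (A1) and (A2). There is a stable polynomial aggregation of size $t(m,r)+1$.*

*Proof.* Let $S_1,\dots,S_k$ be $r$-selective with $k=t(m,r)$, and put $P_j=\prod_{i\in S_j}s_i$.

For $x\in\Omega$ and $a\in I(x)$, apply selectivity to the set $\{i:s_i(x)\le2\delta\}$, which has at most $r$ elements. We obtain $j$ such that

$$
P_j=s_a\,E,\qquad E(x)\ge\min\{1,2\delta\}^m, \tag{8}
$$

where $E$ is the product of the remaining factors. Near $x$, the inequality $P_j\ge0$ thus implies $s_a\ge0$. Consequently, on some open set $U\supset\Omega$, the inequalities $P_1,\dots,P_k\ge0$ imply $g\le0$.

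Take $p$ from Lemma 3. For large $N$, the functions $G_j=-P_j$, $j\in[k]$, and $G_{k+1}=p^N-1$ form an aggregation. The last one is never active on $\Omega$.

Lemma 2 gives $K_G\subset K_g$. In (8), $G_j$ is active and $\nabla g_a(x)=\nabla G_j(x)/E(x)$. This gives the reverse inclusion and, together with Lemma 1(ii), a uniform bound on the multipliers. □

For the lower bounds, let $l=0$ and write $Z_I=\{x\in R^n:g_i(x)=0\text{ for all }i\in I\}$.

**Definition 2.** Let $2\le\rho\le m$. A system of polynomial inequalities satisfying (A1) and (A3) is *$\rho$-complete* if

- every subset of $[m]$ of size $\rho$ is the active set of a feasible point;
- $Z_I$ is a connected analytic submanifold whenever $1\le|I|<\rho$.

The feasible points with active set exactly $I$ form an open subset of $Z_I$. By (A3), they accumulate at every feasible point whose active set strictly contains $I$. In particular, all sets of size at most $\rho$ occur as active sets of a $\rho$-complete system.

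**Lemma 7.** *For all $m\ge d\ge2$, there is a $d$-complete system of $m$ inequalities in $R^d$ with a convex feasible set.*

*Proof.* Write $x=(u,v)\in R^2\times R^{d-2}$, and put

$$
a_i=(i,i^2,\dots,i^{d-2}),\qquad \gamma_i(x)=\|x\|^2-1+a_i^Tv .
$$

Any $d-1$ of the vectors $(1,a_i)$ are independent, by the Vandermonde determinant. So for $1\le|I|<d$, the common zero set of the $\gamma_i$, $i\in I$, is the intersection of a sphere with a linear subspace of dimension $d-|I|+1\ge2$. The origin lies inside the sphere. The intersection is therefore a connected sphere of dimension $d-|I|$, along which the gradients of these $\gamma_i$ are independent.

For the sets $A\subset[m]$ of size $d$, choose distinct points $u_A$ on the unit circle, with unit tangent vectors $\tau_A$. By Hermite interpolation there are polynomials $b_i(u)$ such that

$$
b_i(u_A)=\begin{cases}0,&i\in A,\\-1,&i\notin A,\end{cases}\qquad
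\nabla b_i(u_A)=\begin{cases}\tau_A,&i=\min A,\\0,&i\ne\min A.\end{cases}
$$

Adding a high even power of $\|u\|^2-1$ preserves these data and makes each $b_i$ bounded below. Set

$$
g_i(x)=\gamma_i(x)+\varepsilon b_i(u)+\xi_i .
$$

For small $\varepsilon>0$ and small $\xi$, all sets $\{g_i\le0\}$ lie inside a fixed ball, on which $g_i$ is $C^2$-close to $\gamma_i$. Hence $\Omega$ is compact and convex, and $0\in\Omega^0$. Compact transversal intersections persist under small perturbations, so each $Z_I$ with $1\le|I|<d$ is a connected analytic submanifold.

Fix such an $\varepsilon$. For $\xi=0$, the point $(u_A,0)$ is feasible with active set $A$. The active gradients there are independent: only the one with index $\min A$ has a component along $\tau_A$, and the other $d-1$ are the independent vectors $(2u_A,a_i)$. By the inverse function theorem, every $A$ remains an active set for all small $\xi$. Lemma 4 provides such a $\xi$ for which (A3) holds. □

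Now let $G$ be an aggregation that is real analytic on $R^n$. Call $x\in Z_I$ *generic* if every $G_j$ that vanishes at $x$ vanishes on all of $Z_I$. When $Z_I$ is a connected analytic manifold, its generic points are dense, by the identity theorem. Also, under (A3),

$$
G_j\equiv0\text{ on }Z_I,\quad x\in\Omega\cap Z_I\quad\Longrightarrow\quad\nabla G_j(x)\in\operatorname{span}\{\nabla g_i(x):i\in I\}. \tag{9}
$$

**Lemma 8.** *Let $l=0$, assume (A1) and (A3), and suppose that each $Z_{\{i\}}$ is a connected analytic manifold. Let $G$ be a stable analytic aggregation, and put $S_j=\{i:G_j\equiv0\text{ on }Z_{\{i\}}\}$. Then, for $x\in\Omega$ and $a\in I(x)$, some $j$ satisfies $S_j\cap I(x)=\{a\}$. If $G$ is regular, then also $|S_j\cap I(x)|\le1$ for all $j$.*

*Proof.* If $S_j$ contains two elements of $I(x)$, then $G_j(x)=0$, and (9) with (A3) gives $\nabla G_j(x)=0$. This is impossible when $G$ is regular, which proves the second assertion.

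For the first, choose generic points $x^\nu\to x$ of $Z_{\{a\}}$ that are feasible with active set $\{a\}$. By stability,

$$
\nabla g_a(x^\nu)=\sum_{j:\,a\in S_j}y_j^\nu\,\nabla G_j(x^\nu)
$$

with bounded $y^\nu$. Since $\nabla g_a(x)\neq0$, some $j$ with $a\in S_j$ has $\nabla G_j(x)\ne0$. By the first paragraph, this $S_j$ contains no other element of $I(x)$. □

**Theorem 4.** *Let $G$ be an aggregation of size $k$, analytic on $R^n$, of a $\rho$-complete system of $m$ inequalities.*

*(i) If $G$ is exact and $m\ge m_0(\rho)$, then $k\ge\rho(\rho+1)/2$. Here $m_0$ depends only on $\rho$.*

*(ii) If $G$ is stable, then $k\ge t(m,\rho)$.*

*(iii) If $G$ is regular, then $k\ge m$.*

*Proof.* (i) Suppose $k<\rho(\rho+1)/2$. For each nonempty $I$ with $|I|\le\rho$, choose a feasible point $x_I$ with active set $I$, generic in $Z_I$ if $|I|<\rho$. Give $I$ the color

$$
C(I)=\{j:\ G_j(x_I)=0,\ \nabla G_j(x_I)\ne0\}.
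$$

Exactness and (A3) imply $|C(I)|\ge|I|$.

There are fewer than $2^{\rho(\rho+1)/2}$ colors. By Lemma 5, for $m\ge m_0(\rho)$ there is a set $A$ of size $\rho$ such that, for each $q\in[\rho]$, all its subsets of size $q$ have the same color $C_q$.

We claim that $C_1,\dots,C_\rho$ are pairwise disjoint. Let $q<q'$ and $j\in C_q$, and choose $J\subset A$ of size $q'$. For every $I\subset J$ of size $q$, the function $G_j$ vanishes at the generic point $x_I$, hence on $Z_I$. By (9),

$$
\nabla G_j(x_J)\in\bigcap_{I\subset J,\ |I|=q}\operatorname{span}\{\nabla g_i(x_J):i\in I\}.
$$

The gradients indexed by $J$ are independent, and every element of $J$ is omitted by some $I$. The intersection is thus $\{0\}$, so $j\notin C(J)=C_{q'}$. This proves the claim. It follows that $k\ge1+2+\dots+\rho$, a contradiction.

(ii) Every set of size at most $\rho$ is an active set. By Lemma 8, the sets $S_1,\dots,S_k$ are $\rho$-selective.

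(iii) By Lemma 8, the sets $S_j$ cover $[m]$. Each has at most one element, because every pair is an active set. □

We can now state the main theorem.

**Theorem 5.** *Fix $n$, $l$, and $m$ with $m\ge d=n-l\ge2$. Consider all problems (1) with polynomial constraints that satisfy (A1) and (A3). The least size of an aggregation that suffices for all of them is as follows.*

*(i) For $C^\infty$ aggregations it is $d$, whether they are required to be exact, stable, or regular.*

*(ii) For exact polynomial aggregations it is at most $d(d+1)/2$, with equality when $m\ge m_0(d)$.*

*(iii) For stable polynomial aggregations it is $t(m,d)$ or $t(m,d)+1$.*

*(iv) For regular polynomial aggregations it is $m$.*

*Statements (ii)–(iv) also hold for aggregations that are real analytic on $R^n$.*

*Proof.* Since $r\le d$, the upper bounds follow from Theorems 1–3 and from the choice $G=g$.

For $l=0$, the lower bounds follow by applying Theorems 1 and 4 to the system of Lemma 7. For $l>0$, add to that system $l$ new variables and the equations setting them to zero. The restriction of an exact, stable, or regular aggregation to $R^d$ is an aggregation of the same kind, so the same bounds hold. □

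Two points remain open. We do not decide between the two values in (iii), and the threshold $m_0(d)$ supplied by Ramsey's theorem is very large.

The obstructions are already present for linear constraints.

**Corollary 1.** *Let $m>d\ge4$ and $\rho=\lfloor d/2\rfloor$. There is a simple polytope in $R^d$ with $m$ facets for which all three bounds of Theorem 4 hold. Moreover, every exact aggregation of it by convex $C^1$ functions has size at least $m$.*

*Proof.* The dual of a cyclic polytope is simple, and any $\rho$ of its facets meet [20]. Its sets $Z_I$ are affine subspaces, so it is $\rho$-complete.

Let $G$ be exact and convex. At a relative interior point of a facet, some $G_j$ is active with nonzero gradient. Being convex and nonpositive on the facet, $G_j$ vanishes on all of it. It also takes negative values, so by convexity its gradient is nonzero at each of its zeros. If it vanished on a second facet, its gradient would be zero where the two facets meet. Different facets therefore need different functions. □

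In particular, for $d\ge8$ and large $m$, no description of these polytopes by $d$ polynomials, such as those of [10, 11], is exact. The corollary also shows that (4) cannot be replaced by a convex formula, even for linear programs.

**Corollary 2.** *Let a three-dimensional polytope be given by its facet inequalities, and suppose that no four facet planes have a common point. Then it has a regular aggregation by four polynomials. This statement is equivalent to the four color theorem.*

*Proof.* The polytope is simple. By the four color theorem [21], its facets can be divided into classes $S_1,\dots,S_4$, each consisting of pairwise disjoint facets. Put $P_j=\prod_{i\in S_j}s_i$. As in Theorem 3, the inequalities $P_j\ge0$ define $\Omega$ within some open set $U\supset\Omega$.

Any four of the equations $s_i=0$ are inconsistent. So there is $c\in(0,1)$ such that, at each point of $R^3$, at most three of the $|s_i|$ are below $c$. Hence $\max_j|P_j|\ge c^m$ everywhere.

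Take $p$ from Lemma 3, and set $G_j=-P_j(1-p^NP_j)$. The inequality $G_j\le0$ implies $P_j\ge0$ and $p^NP_j\le1$. For large $N$, these cannot hold for all $j$ at a point outside $U$. On $\Omega$, we have $1-p^NP_j>0$ for large $N$. Thus $G$ is an aggregation whose active gradients are positive multiples of the original ones, and it is regular.

Conversely, by Steinitz's theorem [20], every maximal planar graph with at least four vertices is the facet adjacency graph of a simple polytope. A small perturbation preserves the graph and ensures that no four planes meet. By Lemma 8, a regular polynomial aggregation of size four gives a proper coloring with four colors. □

## 4. Numerical Algorithm

Theorem 1 preserves $\Omega$, $\Omega^0$, (A2), and the cones $K_g(x)$. Convergence proofs that use only these data therefore apply to the aggregated problem.

As an illustration, let $l=0$, take $G$ from (4), choose $x^0\in\Omega^0$, and consider

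$$
H(x,y,\mu)=\begin{pmatrix}(1-\mu)\Bigl(\nabla f(x)+\sum_{j=1}^r y_j\nabla G_j(x)\Bigr)+\mu(x-x^0)\\[4pt] \bigl(y_jG_j(x)+\mu\bigr)_{j\in[r]}\end{pmatrix}=0 \tag{10}
$$

on $\Omega^0\times(0,\infty)^r\times(0,1]$. This system has $n+r$ equations, hence at most $2n$ under (A3), however large $m$ is. Since $G$ does not depend on $\mu$, the map $H$ is $C^2$ up to and including $\mu=0$.

**Corollary 3.** *Let $l=0$. Assume (A1), (A2), and the normal cone condition $(x+K_g(x))\cap\Omega=\{x\}$ for all $x\in\Omega$. For almost all $x^0\in\Omega^0$, the solutions of (10) contain a bounded $C^2$ curve that starts at $x=x^0$, $\mu=1$, and along which $\mu\to0$. Every limit point of its $x$-component as $\mu\to0$ is a K-K-T point of (1).*

*Proof.* We follow the argument of [1]. The derivative of $H$ with respect to $(x^0,y)$ is nonsingular. By the parametric Sard theorem, $0$ is a regular value of $H$ for almost all $x^0$. At $\mu=1$ there is exactly one solution, and the Jacobian with respect to $(x,y)$ is nonsingular there. The component through this solution is therefore a half-open arc.

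Suppose that $\|y\|\to\infty$ along a sequence of solutions with $x\to\bar x$ and $\mu\to\bar\mu$. The second block of (10) shows that $y_j$ is bounded whenever $G_j(\bar x)<0$. In particular, $\bar x\notin\Omega^0$. The first block and the regularity of $G$ show that $(1-\mu)y$ is bounded, so $\bar\mu=1$. In the limit, $x^0\in\bar x+K_g(\bar x)$, contrary to the normal cone condition.

Thus $y$ is bounded, and the solutions with $\mu\ge\mu_0$ form a compact set for each $\mu_0>0$. Hence $\mu\to0$ along the arc. Its limit points solve the aggregated K-K-T system, and exactness completes the proof. □

The curve can be traced by a predictor-corrector method. At a feasible point, (4) needs the values of all $m$ constraints but the derivatives of at most $r$ of them. The constant $\delta$, and with it the bounds on the derivatives of $G$, depends on the problem but not on the accuracy sought. No bound on the number of tracing steps is claimed.

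## References

[1] G. Feng, Z. Lin, and B. Yu, "Existence of an interior pathway to a Karush-Kuhn-Tucker point of a nonconvex programming problem," *Nonlinear Analysis*, vol. 32, pp. 761–768, 1998.

[2] B. Yu, G. Feng, and S. Zhang, "The aggregate constraint homotopy method for nonconvex nonlinear programming," *Nonlinear Analysis*, vol. 45, pp. 839–847, 2001.

[3] G. Kreisselmeier and R. Steinhauser, "Systematic control design by optimizing a vector performance index," *IFAC Proceedings Volumes*, vol. 12, no. 7, pp. 113–117, 1979.

[4] X. Li, "An aggregate function method for nonlinear programming," *Science in China, Series A*, vol. 34, pp. 1467–1473, 1991.

[5] Z. Zhou and B. Yu, "The flattened aggregate constraint homotopy method for nonlinear programming problems with many nonlinear constraints," *Abstract and Applied Analysis*, 2014.

[6] Z. Zhu and Y.-C. Liou, "Strong convergence on the aggregate constraint-shifting homotopy method for solving general nonconvex programming," *Journal of Mathematics*, Article ID 8887029, 2020.

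[7] L. Bröcker, "On basic semialgebraic sets," *Expositiones Mathematicae*, vol. 9, pp. 289–334, 1991.

[8] C. Scheiderer, "Stability index of real varieties," *Inventiones Mathematicae*, vol. 97, pp. 467–483, 1989.

[9] M. Grötschel and M. Henk, "The representation of polyhedra by polynomial inequalities," *Discrete & Computational Geometry*, vol. 29, pp. 485–504, 2003.

[10] G. Averkov and M. Henk, "Representing simple d-dimensional polytopes by d polynomials," *Mathematical Programming*, vol. 126, pp. 203–230, 2011.

[11] G. Averkov and L. Bröcker, "Minimal polynomial descriptions of polyhedra and special semialgebraic sets," *Advances in Geometry*, vol. 12, pp. 447–459, 2012.

[12] G. Averkov, "Representing elementary semi-algebraic sets by a few polynomial inequalities: a constructive approach," arXiv:0804.2134, 2008.

[13] G. Averkov and C. Bey, "Description of polygonal regions by polynomials of bounded degree," *Monatshefte für Mathematik*, vol. 162, pp. 19–27, 2011.

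[14] A. Bar-Noy and D. Dolev, "Shared-memory vs. message-passing in an asynchronous distributed environment," in *Proceedings of the 8th ACM Symposium on Principles of Distributed Computing*, 1989.

[15] J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Mathematics of Operations Research*, vol. 4, pp. 425–430, 1979.

[16] R. L. Graham, B. L. Rothschild, and J. H. Spencer, *Ramsey Theory*, 2nd edition, Wiley, 1990.

[17] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Transactions on Information Theory*, vol. 10, pp. 363–377, 1964.

[18] A. G. D'yachkov and V. V. Rykov, "Bounds on the length of disjunctive codes," *Problems of Information Transmission*, vol. 18, pp. 166–171, 1982.

[19] A. E. F. Clementi, A. Monti, and R. Silvestri, "Distributed broadcast in radio networks of unknown topology," *Theoretical Computer Science*, vol. 302, pp. 337–364, 2003.

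[20] G. M. Ziegler, *Lectures on Polytopes*, Springer, 1995.

[21] K. Appel and W. Haken, *Every Planar Map Is Four Colorable*, American Mathematical Society, 1989.
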